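# The price of parallelism in the extension of coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kim and Park estimate a joint distribution from $m$ coupled observations and larger marginal samples by a Wasserstein projection, the shadow, which is computed one column at a time. We determine the statistical cost of this parallel structure. Consider any procedure in which the holders of the columns produce a coupling of their marginal samples without communicating. For compactly supported marginals, with one necessary exception, its worst-case bias on smooth statistics is at least a constant times the expected squared Wasserstein projection distance. A subsampled shadow attains this bound. We then let the holders exchange $B$ bits interactively. For smooth couplings of given smooth marginals on the $d$-dimensional torus, $d\ne4$, the minimax error is of order
$$m^{-1/2}+m^{-2/d}(1+B)^{-1/2}.$$
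Thus for $d\ge5$, order $m^{1-4/d}$ bits are necessary and sufficient for the parametric rate.

## 1. Introduction

A coupled sample records how several variables move together, while large marginal samples describe each variable alone. Kim, Kim and Park [1] combine the two by projecting the empirical joint distribution onto the set of couplings of the marginal samples. The output is a coupled dataset to which standard methods can be applied.

They compute this projection by the *shadow* of Eckstein and Nutz [2], which processes each column without looking at the others. This saves computation, and it also matters when different agencies keep the columns. The Iman–Conover method [3] and the Schaake shuffle (see [4]) have the same structure. We ask: *what does it cost statistically to extend a coupling one column at a time, and how much must the holders of the columns communicate to avoid that cost?*

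Several lines of work are close to this question. First, stability and sample complexity of the shadow are studied in [1, 5]. Those bounds concern one estimator under Wasserstein loss, in which the coupled sample itself converges slowly. They do not detect damage to smooth statistics, which the coupled sample alone estimates at rate $m^{-1/2}$.

Second, the theory of non-interactive simulation, beginning with Witsenhausen [6], shows that local processing cannot increase maximal correlation. We use its orthogonal expansion, together with a variant of the Friedgut–Kalai–Naor theorem [7, 8], to quantify the loss that exact marginals force.

Third, Hadar, Liu, Polyanskiy and Shayevitz [9] show that with $B$ bits a party can learn a Gaussian or binary correlation to accuracy $B^{-1/2}$, and no better. This is closely related to the Gap-Hamming lower bound [10, 11]. Our holders need not learn the dependence, only pass it on to their joint output, so these bounds do not apply.

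Finally, Mai et al. [12] study the communication needed to sample low-cost couplings of two given measures. Their target is determined by a transport cost, whereas ours is an unknown distribution seen through coupled data.

### 1.1. Overview of our approach

Let $\boldsymbol Z_j=(Z_{1j},\dots,Z_{Kj})$, $j\le m$, be i.i.d. from $\pi^0\in\Pi(\boldsymbol\mu)$, where $\boldsymbol\mu=(\mu^1,\dots,\mu^K)$ and $K\ge2$. Write $\pi^0_m$ for their empirical measure and $\nu^i_m$ for its marginals. Let $\mu^i_n$ be the empirical measure of $n\ge m$ further draws from $\mu^i$. All these draws are independent of each other and of the coupled data.

Holder $i$ sees only the column $(Z_{ij})_{j\le m}$ and the $i$th marginal sample. Together the holders must produce $\hat\pi\in\Pi(\boldsymbol\mu_n)$. Our contributions are as follows.

(i) Without communication, small bias forces $\hat\pi$ to be Wasserstein-close to a weighted version of the coupled sample. Consequently the smallest possible bias has the order of the expected squared projection distance in [1] (Theorem 3.1).

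(ii) With $B$ bits, we determine the minimax error for every $B$ and every $d\neq4$ (Theorem 3.4). The errors of the two obvious strategies, transporting the data and learning the dependence, multiply.

(iii) We attain this rate with one round of messages. The holders replace a small fraction of the coupled rows by synthetic ones and then take a shadow.

### 1.2. Organization

Section 2 defines the model. Section 3 states both theorems and proves the first. Sections 4 and 5 prove the second, and Section 6 concludes. Auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Review: shadows and protocols

Write a coupling of $\nu^i_m$ and $\mu^i_n$ as $\frac1m\sum_j\delta_{Z_{ij}}\otimes\kappa^i_j$. Then
$$\frac1m\sum_{j=1}^m\kappa^1_j\otimes\dots\otimes\kappa^K_j\in\Pi(\boldsymbol\mu_n).\tag{2.1}$$
If the $K$ couplings are optimal for the quadratic cost, this is the shadow. It minimizes $W_2^2(\cdot,\pi^0_m)$ over $\Pi(\boldsymbol\mu_n)$, with value $\sum_iW_2^2(\nu^i_m,\mu^i_n)$ [2, Lemma 3.2].

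**Definition 2.1 ($B$-bit extension).** The holders share a random seed $R$, independent of the data, and write at most $B$ bits on a public board. At each step, $R$ and the board determine whether to stop and who writes next. Each bit is a function of the writer's data, $R$ and the board.

From its own data, $R$ and the final transcript $T$, holder $i$ then constructs a map $F_i$ on $[0,1]$ that pushes Lebesgue measure to $\mu^i_n$. The estimator is
$$\hat\pi=(F_1,\dots,F_K)_\#\mathrm{Leb}.$$
All maps are jointly measurable.

For example, each holder may reorder its $n$ marginal records, after which the columns are placed side by side. The shadow and the entropic shadow of [1], for any fixed separable cost and regularization parameter, are $0$-bit extensions. There, the point of $[0,1]$ encodes the index $j$ in (2.1) and $K$ independent uniform variables.

We use two standard facts. Given $R$, the inputs that produce a given transcript form a product set. Also, if $\alpha^1,\dots,\alpha^m$ are probability densities on the torus $\mathbb T^d$ with values in $[1/2,3/2]$, then
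$$W_2^2\big(\nu,\textstyle\bigotimes_j\alpha^j\big)\le C\,\mathrm{KL}\big(\nu\,\big\|\,\bigotimes_j\alpha^j\big)\quad\text{for all }\nu,\tag{2.2}$$
with $C$ independent of $m$. Indeed, the logarithmic Sobolev inequality is stable under bounded perturbations [13] and products, and it implies (2.2) by [14].

### 2.2. Notation

We write $\pi(f)=\int f\,d\pi$ and identify densities with measures. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries normalized Lebesgue measure. The symbol $|\cdot|$ denotes the Euclidean or Hilbert–Schmidt norm. With $\chi_k(z)=e^{\mathrm ik\cdot z}$ and $\langle k\rangle=1+|k|$, put
$$\|\sigma\|_{-s}^2=\sum_k\langle k\rangle^{-2s}|\sigma(\chi_k)|^2 .$$
This is the dual norm of the Sobolev space $H^s$. Constants $c,C$ never depend on $m,n,B$ or the extension.

In the lower bounds we absorb the marginal samples into $R$, which only helps the holders. Then $R$ is independent of the coupled data, and its law does not depend on $\pi^0\in\Pi(\boldsymbol\mu)$. We draw $\omega$ uniformly from $[0,1]$, independently of everything else, and write $F_i=F_i(\omega)$ and $F=(F_i)_i$. Unconditionally, $F_i\sim\mu^i$.

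## 3. Main results

### 3.1. Extensions without communication

Let $\mu^i$ be supported in a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$. Let $\mathcal L$ be the set of couplings in $\Pi(\boldsymbol\mu)$ whose density with respect to $\bigotimes_i\mu^i$ is $1$-Lipschitz with values in $[1/2,3/2]$. Define
$$\mathrm{Bias}(\hat\pi)=\sup_{\pi^0\in\mathcal L}\ \sup_{\|f\|_{C^2}\le1}|\mathbb E\hat\pi(f)-\pi^0(f)|,\qquad \mathcal E_{m,n}=\sum_i\mathbb EW_2^2(\nu^i_m,\mu^i_n).$$

The *subsampled shadow* is the average, over all choices of $m$ points from each marginal sample, of the shadow onto those points. Among optimal coupling matrices we take the one of maximal entropy. For $n=m$ this is the shadow estimator of [1].

**Theorem 3.1 (Optimal bias).** *Assume that no $\mu^i$ is a point mass and that $\mu^1$ is not uniform on two points.*

*(i) For every $0$-bit extension there are probability weights $(w_j)$, depending only on the seed and the marginal samples, such that for every $\pi^0\in\Pi(\boldsymbol\mu)$,*
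$$\mathcal E_{m,n}\le\mathbb EW_2^2\Big(\hat\pi,\sum_jw_j\delta_{\boldsymbol Z_j}\Big)\le C\,\mathrm{Bias}(\hat\pi).$$

*(ii) The subsampled shadow satisfies $\mathrm{Bias}(\hat\pi)\le C\mathcal E_{m,n}$.*

*Proof.* (i) Put $\beta=\mathrm{Bias}(\hat\pi)$. Until the last step, $\mathbb E$ refers to $\pi^0=\bigotimes_i\mu^i$.

*Step 1: the output is nearly linear.* Let $i\ne i'$, and fix polynomials $\phi,\psi$ with mean $0$ and variance $1$ under $\mu^i,\mu^{i'}$ respectively. For $I\subset\{1,\dots,m\}$ set
$$a_I=\mathbb E\Big[\phi(F_i)\prod_{j\in I}\phi(Z_{ij})\,\Big|\,R,\omega\Big],\qquad b_I=\mathbb E\Big[\psi(F_{i'})\prod_{j\in I}\psi(Z_{i'j})\,\Big|\,R,\omega\Big].$$
Bessel's inequality gives $\sum_I\mathbb Ea_I^2\le1$ and $\sum_I\mathbb Eb_I^2\le1$, so $\sum_I\mathbb E|a_Ib_I|\le1$.

For a small fixed $\theta\in(0,1/2]$, the densities $1\pm\theta\,\phi\otimes\psi$ define elements of $\mathcal L$. Under them, $\hat\pi(\phi\otimes\psi)$ has mean $\sum_I(\pm\theta)^{|I|}\mathbb Ea_Ib_I$, while the true value is $\pm\theta$. Put $\rho=\sum_j\mathbb Ea_{\{j\}}b_{\{j\}}$. Half the difference of the two means gives
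$$\theta-C\beta\le\theta\rho+\theta^3(1-\rho).$$
Hence $1-\rho\le C\beta$, and
$$\mathbb E\Big(\phi(F_i)-\sum_jb_{\{j\}}\phi(Z_{ij})\Big)^2\le2-2\rho\le C\beta.\tag{3.1}$$

Choose affine functions $\ell_i$ with mean $0$ and variance $1$ under $\mu^i$. By assumption we can arrange that $\ell_1^2$ is not $\mu^1$-a.s. constant. Let $b^i_j=\mathbb E[\ell_i(F_i)\ell_i(Z_{ij})\mid R,\omega]$. Taking $\phi=\ell_i$ and $\psi=\ell_{i'}$ in (3.1) gives $\mathbb E|b^i-b^{i'}|^2\le C\beta$, again by Bessel's inequality.

Therefore the single vector $b=b^1$ serves every holder. For each $i$ and each fixed $\mu^i$-centered polynomial $\phi$,
$$\mathbb E\Big(\phi(F_i)-\sum_jb_j\phi(Z_{ij})\Big)^2\le C_\phi\beta.\tag{3.2}$$

*Step 2: the output is close to one row.* Condition on $(R,\omega)$. Let $\delta^2$ be the sum of the conditional mean squares in (3.2) for $\ell_1$, for $\ell_1^2-1$, and for all centered coordinate functions. Then $\mathbb E\delta^2\le C\beta$. Let $J$ be the first index minimizing $|b-\mathbf e_j|$, where the $\mathbf e_j$ are the standard basis vectors.

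Suppose $\delta$ is below a small constant, and put $S=\sum_jb_j\ell_1(Z_{1j})$. Since $\ell_1$ is bounded,
$$\Big\|S^2-1-\sum_jb_j\big(\ell_1^2(Z_{1j})-1\big)\Big\|_{L^1}\le C\delta.\tag{3.3}$$
Taking the mean gives $\big||b|^2-1\big|\le C\delta$. Lemma A.1 then provides $j$ with $\sum_{l\ne j}b_l^2\le C\delta^2$, so that $|b_j^2-1|\le C\delta$.

Given $Z_{1j}$, the variable in (3.3) has mean $(b_j^2-b_j)(\ell_1^2(Z_{1j})-1)+|b|^2-1$. Since $\ell_1^2$ is not constant, $|b_j^2-b_j|\le C\delta$. It follows that $|b-\mathbf e_J|\le C\delta$, and hence
$$\mathbb E\big[|F-\boldsymbol Z_J|^2\mid R,\omega\big]\le C\delta^2.$$
For larger $\delta$ this holds by compactness. Thus $\sum_i\mathbb E|F_i-Z_{iJ}|^2\le C\beta$.

*Step 3: conclusion.* Each term of the last sum involves only $R$, $\omega$ and one column. It therefore has the same value for all $\pi^0\in\Pi(\boldsymbol\mu)$. Taking $w_j=\mathbb P(J=j\mid R)$ proves the second inequality.

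For the first, bound the squared distance below by $\sum_iW_2^2(\mu_n^i,\sum_jw_j\delta_{Z_{ij}})$. Its expectation is unchanged when the weights are permuted. Average over permutations and use the convexity of $W_2^2$.

(ii) Let $J$ be the row drawn in (2.1), and let $V_i(x)=\mathbb E[\nabla_if(\boldsymbol Z_1)\mid Z_{i1}=x]$. For $\pi^0\in\mathcal L$, this function has a $C$-Lipschitz version. Given $Z_{iJ}$, the output $F_i$ is independent of $\boldsymbol Z_J$. Taylor's formula therefore gives
$$\mathbb Ef(F)-\pi^0(f)=\sum_i\mathbb E\big[V_i(Z_{iJ})\cdot(F_i-Z_{iJ})\big]+O(\mathcal E_{m,m}).$$
The two matched samples have the same size and law, so $(Z_{iJ},F_i)$ is exchangeable. Hence the $i$th term equals
$$-\tfrac12\mathbb E\big[(V_i(F_i)-V_i(Z_{iJ}))\cdot(F_i-Z_{iJ})\big]=O(\mathcal E_{m,m}).$$
Finally, $\mathcal E_{m,m}\le4\sum_i\mathbb EW_2^2(\nu^i_m,\mu^i)\le4\mathcal E_{m,n}$, by the triangle and Jensen inequalities. ∎

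**Remark 3.2 (Statistical interpretation).** Definition 2.1 mentions no transport cost, yet the quadratic one governs the answer. If some $\mu^i$ has a bounded density on $\mathbb R^d$, then $\mathcal E_{m,n}\ge cm^{-2/d}$. For $d\ge5$, every parallel extension is therefore slower in the worst case than ignoring the marginal data, however large $n$ is.

For finite supports, $\mathcal E_{m,n}\asymp m^{-1/2}$, so the worst-case bias has the order of the sampling error. The finite-support experiment in [1, Table 2] shows this scaling: $\sqrt m$ times the reported bias stays between $-0.20$ and $-0.17$.

**Remark 3.3 (The excluded case).** For two uniform binary marginals, flip both entries of a random row by a common fair coin. This gives uniform marginals and no bias. Adjusting to $\boldsymbol\mu_n$ then costs only $O(n^{-1/2})$, so the exception is necessary.

### 3.2. Extensions with communication

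Now let $\mu^1,\dots,\mu^K$ have fixed positive $C^\infty$ densities on $\mathbb T^d$. These densities are known to the holders. Fix an integer $s\ge Kd+3$ and $\Lambda>1$. Let $\mathcal C$ consist of the couplings $p\cdot\bigotimes_i\mu^i\in\Pi(\boldsymbol\mu)$ with $p\ge1/\Lambda$ and $\|p\|_{C^s}\le\Lambda$. Define
$$\mathcal R(m,n,B)=\inf_{\hat\pi}\sup_{\pi^0\in\mathcal C}\big(\mathbb E\|\hat\pi-\pi^0\|_{-s}^2\big)^{1/2},$$
where the infimum is over $B$-bit extensions. Put
$$\tau_m=\begin{cases}m^{-1/2},&d\le3,\\ m^{-1/2}\log(2m),&d=4,\\ m^{-2/d},&d\ge5.\end{cases}$$

**Theorem 3.4 (Minimax error).** *For all $n\ge m\ge1$ and $B\ge0$,*
$$c\Big(\frac1{\sqrt m}+\frac{m^{-2/d}}{\sqrt{1+B}}\Big)\le\mathcal R(m,n,B)\le C\Big(\frac1{\sqrt m}+\frac{\tau_m}{\sqrt{1+B}}\Big).$$
*The bounds have the same order for every $d\ne4$. In particular, for $d\ge5$, the rate $m^{-1/2}$ is attainable if and only if $1+B\gtrsim m^{1-4/d}$.*

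**Remark 3.5 (Communication and dimension).** Transport alone has error about $m^{-2/d}$ for $d\ge5$, and learning the dependence has error about $B^{-1/2}$. Choosing the better of the two would make the first $m^{4/d}$ bits useless, and would need order $m$ bits for the parametric rate. The optimal excess error is instead their product. Its exponent depends on the dimension $d$ of one column and not on $K$.

By Moser's theorem [15], each $\mu^i$ is carried to Lebesgue measure by a smooth diffeomorphism. This changes $\|\cdot\|_{-s}$ by bounded factors. The image of $\mathcal C$ lies in a class of the same form with a larger $\Lambda$. It also contains all couplings with density in a small $C^s$-ball $\mathcal U$ around $1$. So we may assume that the marginals are uniform, provided the lower bound uses only densities in $\mathcal U$.

## 4. Lower bound: interactive case

Le Cam's two-point method, applied to the densities $1\pm cm^{-1/2}\cos x_1\cos y_1$ on the first two blocks, gives $\mathcal R\ge cm^{-1/2}$.

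For the other term, take columns $3,\dots,K$ uniform and independent of the rest, and absorb them into $R$. Write $x_j=Z_{1j}$ and $y_j=Z_{2j}$.

Let $V$ be spanned by the real trigonometric polynomials on $\mathbb T^d$ with frequencies $|k|_1\le2$, together with the $d$ functions $z\mapsto\cos3z_a$. Let $\Phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of its mean-zero part. We test the extension on the single statistic
$$f(x,y)=|\Phi(x)-\Phi(y)|^2 .$$
Fix a $B$-bit extension, and let $r>0$ satisfy $\mathbb E(\hat\pi(f)-\pi^0(f))^2\le r^2$ throughout the class. It suffices to show that $r\sqrt{1+B}\ge cm^{-2/d}$.

### 4.1. A path of mixtures of product measures

The following is a bounded, discrete version of Eldan's stochastic localization [16]. Its two-point jumps follow the idea of the parabolic Azéma martingale [17].

Let $H$ be a Sobolev Hilbert space embedded in $C^s(\mathbb T^d)$. Choose $r_0$ so that $\|\alpha-1\|_H\le r_0$ implies $1/2\le\alpha\le3/2$ and $\alpha\otimes\alpha\in\mathcal U$. For such a probability density put
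$$\Phi_\alpha=\mathrm{Cov}_\alpha(\Phi)^{-1/2}\big(\Phi-\alpha(\Phi)\big).$$
Since $\mathrm{Cov}_\alpha(\Phi)\succeq I/2$, the coordinates of $\Phi_\alpha$ stay in a bounded subset of $V$. Thus they are uniformly Lipschitz, and the coordinates of $\alpha\Phi_\alpha$ have $H$-norm at most some $C_0$. Set
$$t_0=\min\Big\{\frac{r_0^2}{DC_0^2},\frac1{200D}\Big\},\qquad\epsilon=\frac{t_0}N,$$
where $N$ will be large.

Start from $\alpha_0=1$. Given $\alpha_l$, let $v$ be a uniformly chosen coordinate of $\alpha_l\Phi_{\alpha_l}$. The equation
$$\theta^2+2\theta\,\frac{\langle\alpha_l-1,v\rangle_H}{\|v\|_H^2}=D\epsilon$$
has two roots of opposite signs. Choose one at random so that $\theta$ has conditional mean zero, and set $\alpha_{l+1}=\alpha_l+\theta v$. Then $\theta^2$ has conditional mean $D\epsilon$. For either root,
$$\|\alpha_{l+1}-1\|_H^2=\|\alpha_l-1\|_H^2+D\epsilon\|v\|_H^2 .$$
Hence $\alpha_0,\dots,\alpha_N$ are probability densities within $r_0$ of $1$, with $\mathbb E\alpha_l=1$.

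The densities $p_l=\mathbb E[\alpha_l\otimes\alpha_l]$ therefore lie in $\mathcal U$ and have uniform marginals. They satisfy
$$(p_{l+1}-p_l)(x,y)=\epsilon\,\mathbb E\big[\alpha_l(x)\alpha_l(y)\,\Phi_{\alpha_l}(x)\cdot\Phi_{\alpha_l}(y)\big].\tag{4.1}$$
Under $\alpha\otimes\alpha$, the mean of $f$ is $2\operatorname{tr}\mathrm{Cov}_\alpha(\Phi)$, and the mean of $f(x,y)\,\Phi_\alpha(x)\cdot\Phi_\alpha(y)$ is its negative. Consequently
$$p_{l+1}(f)=(1-\epsilon)p_l(f),\qquad p_l(f)\ge2D(1-t_0).\tag{4.2}$$

Let $h_l$ be the mean of $\hat\pi(f)$ under $p_l$. Since $|h_l-p_l(f)|\le r$, (4.2) gives $\sum_{l<N}(h_{l+1}-(1-\epsilon)h_l)\le3r$. Fix $l$ with
$$h_l+\frac{h_{l+1}-h_l}{\epsilon}\le\frac{3r}{t_0}.$$

Generate the data under $p_l$ as follows. Draw independent copies $\alpha^1,\dots,\alpha^m$ of $\alpha_l$, and then draw $(x_j,y_j)\sim\alpha^j\otimes\alpha^j$ independently. Define vectors in $\mathbb R^{mD}$ by
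$$\xi=(\Phi_{\alpha^j}(x_j))_{j\le m},\qquad\zeta=(\Phi_{\alpha^j}(y_j))_{j\le m}.$$
Expanding $p_{l+1}^{\otimes m}$ by (4.1) gives
$$\frac{h_{l+1}-h_l}\epsilon=\mathbb E[\hat\pi(f)\,\xi\cdot\zeta]+O_m(\epsilon),$$
uniformly in $l$. Take $N$ so large that the error is at most $r$. Then
$$\mathbb E\big[\hat\pi(f)(1+\xi\cdot\zeta)\big]\le Cr.\tag{4.3}$$

### 4.2. Removing the effect of the transcript

Let $\mathcal F=\sigma(R,\alpha^1,\dots,\alpha^m,T)$. Given $\mathcal F$, the columns $x$ and $y$ are independent, and each has the law $\bigotimes_j\alpha^j$ conditioned on a set. Their relative entropies with respect to $\bigotimes_j\alpha^j$ add up to $-\log\mathbb P(T\mid R,\alpha^1,\dots,\alpha^m)$. This has mean at most $B\log2$.

By (2.2), we can construct $x^*$ and $y^*$ with three properties. Given $\mathcal F$, each has law $\bigotimes_j\alpha^j$. Given $\mathcal F$, the pairs $(x,x^*)$ and $(y,y^*)$ are independent. Finally,
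$$\mathbb E\sum_j\big(\mathrm{dist}(x_j,x_j^*)^2+\mathrm{dist}(y_j,y_j^*)^2\big)\le CB.$$

Define $\xi^*,\zeta^*$ from $x^*,y^*$ as before. Given only the $\alpha^j$, the vectors $\xi$ and $\zeta$ are independent and centered, with identity covariance. So Lemma A.3 applies and gives
$$\|\xi\cdot\zeta-\xi^*\cdot\zeta^*\|_{L^2}\le C\sqrt B.$$
Both inner products are centered, and $\hat\pi(f)$ has standard deviation at most $r$. Thus (4.3) yields, for some $C_1\ge1$,
$$\mathbb E\big[f(F_1,F_2)(1+\xi^*\cdot\zeta^*)\big]\le\eta:=C_1r\sqrt{1+B}.\tag{4.4}$$

### 4.3. Rigidity of the output

Condition on $(\mathcal F,\omega)$. Then $(F_1,x^*)$ and $(F_2,y^*)$ are independent. The entries of $(1,\xi^*)$ form an orthonormal basis of
$$\mathcal A=\Big\{\sum_jv_j(x_j^*):v_j\in V\Big\}.$$
Let $A_1$ be the matrix of coefficients of $\Phi(F_1)$ in this basis, and put
$$\delta_1^2=\mathbb E[|\Phi(F_1)|^2\mid\mathcal F,\omega]-|A_1|^2 .$$
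This is the squared distance from $\Phi(F_1)$ to $\mathcal A^D$. Define $A_2,\delta_2$ likewise from $F_2$ and $(1,\zeta^*)$.

Since $\xi^*$ and $\zeta^*$ are conditionally centered, expanding the square in $f$ turns (4.4) into
$$\mathbb E\big[\delta_1^2+\delta_2^2+|A_1-A_2|^2\big]\le\eta.\tag{4.5}$$

We may assume $\eta\le1/100$, since otherwise there is nothing to prove. Let $u_i=\mathbb E[\Phi(F_i)\mid\mathcal F,\omega]$, the first column of $A_i$. Each $F_i$ is uniform, so $h_l=2D-2\mathbb E\,u_1\cdot u_2$. By (4.2) and (4.5),
$$\mathbb E|u_1|^2\le\mathbb E|u_1-u_2|^2+2\mathbb E\,u_1\cdot u_2\le\eta+2Dt_0+r\le\frac3{100}.$$
Hence $|u_1|\le1/2$ with probability at least $3/4$.

On this event apply Lemma A.2 conditionally. It involves a fixed finite set $\mathcal G$ of maps of the torus. Together with (4.5) and Markov's inequality, it gives
$$\mathbb P\big(\mathrm{dist}(F_1,\mathcal N)\le C\sqrt\eta\big)\ge\frac12,\qquad\mathcal N=\{G(x_j^*):G\in\mathcal G,\ j\le m\}.\tag{4.6}$$

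Given everything except $\omega$, the law of $F_1$ is $\mu^1_n$, which is a function of $R$. Moreover $x^*$ is independent of $R$, because its law given $\mathcal F$ depends only on the $\alpha^j$. Therefore $F_1$ is uniform and independent of $\mathcal N$. The probability in (4.6) is then at most $Cm\eta^{d/2}$. Hence $\eta\ge cm^{-2/d}$, which proves the lower bound. ∎

## 5. Upper bound: a corrected shadow

Lemma A.4 constructs kernels $\kappa^i_j$ by dyadic matching, together with a symmetric displacement law $\varrho$. Let $P$ be convolution with $\varrho^{\otimes K}$. By Lemma A.5, the resulting estimator (2.1), fed with rows of density $q$, estimates $Pq$ at rate $m^{-1/2}$. We use the messages to arrange that $Pq$ is close to the true density $p$.

Splitting the sample affects only constants, so suppose there are two independent batches of $m$ rows. We may assume that $B\le m$ and that $m$ is large.

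### 5.1. The ideal correction

The law $\varrho$ is symmetric with second moment at most $C\tau_m$. Taylor's formula gives $\|(I-P)u\|_{C^a}\le C\tau_m\|u\|_{C^{a+2}}$. Since $s\ge2d+2$,
$$\|(I-P)^\ell p\|_\infty\le C\tau_m^\ell,\qquad1\le\ell\le d+1.$$
Set $\lambda=C_2\tau_m$ and
$$g=p+\lambda^{-1}\sum_{\ell=1}^d(I-P)^\ell p.$$
Choose $C_2$ so large that $|g-p|\le1/\Lambda$. For large $m$ we have $\lambda\le1/2$.

The operator $P$ preserves uniform marginals. Thus $g$ belongs to the set $\mathcal D$ of densities bounded by $2\Lambda$ with uniform marginals, which is convex and closed for $\|\cdot\|_{-s}$. The geometric sum gives
$$P\big((1-\lambda)p+\lambda g\big)=p-(I-P)^{d+1}p.\tag{5.1}$$
The Fourier multiplier of $I-P$ is bounded by $\min(2,C\tau_m|k|^2)$. Hence $g(\chi_k)=M_k\,p(\chi_k)$ for known numbers $M_k$ with $|M_k|\le C\langle k\rangle^2$.

### 5.2. The protocol

For $k=(k_1,\dots,k_K)\in\mathbb Z^{Kd}$ put $B_k=\lfloor c_0B\langle k\rangle^{-Kd-1}\rfloor$, with $c_0$ so small that $2K\sum_kB_k\le B$.

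For each $k$ and each row $j\le B_k$ of the first batch, holder $i$ writes two random signs with means $\cos(k_i\cdot Z_{ij})$ and $\sin(k_i\cdot Z_{ij})$. All signs are randomized independently. Read each pair as a complex number, multiply over $i$ and average over $j$. The result is unbiased for $p(\chi_k)$, with variance at most $2^K/B_k$. If $B_k=0$, use the estimate $0$. In both cases the mean squared error is at most $C\langle k\rangle^{Kd+1}/(1+B)$.

Multiply these estimates by $M_k$, and project the resulting trigonometric polynomial onto $\mathcal D$ in $\|\cdot\|_{-s}$. This gives a public density $\hat g\in\mathcal D$ with
$$\mathbb E\|\hat g-g\|_{-s}^2\le\frac C{1+B}\sum_k\langle k\rangle^{-2s+Kd+5}\le\frac C{1+B}.\tag{5.2}$$

Using fresh shared randomness, the holders now replace each row of the second batch, with probability $\lambda$, by a public draw from $\hat g$. Given the transcript, the new rows are i.i.d. with density $q=(1-\lambda)p+\lambda\hat g$. This density has uniform marginals and values in $[1/(2\Lambda),2\Lambda]$.

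Let $\hat\pi$ be the estimator of Lemma A.5 applied to these rows. It is a $B$-bit extension, and by (5.1),
$$\hat\pi-p=(\hat\pi-Pq)-(I-P)^{d+1}p+\lambda P(\hat g-g).$$
In root mean square $\|\cdot\|_{-s}$-norm, the first term is at most $Cm^{-1/2}$ by Lemma A.5. The second is at most $C\tau_m^{d+1}\le Cm^{-1/2}$. The third is at most $C\tau_m/\sqrt{1+B}$ by (5.2). This completes the proof of Theorem 3.4. ∎

## 6. Conclusion

Imposing marginals one column at a time has an unavoidable bias, and quadratic optimal transport attains its order. From dimension five on, this bias exceeds the sampling error. Restoring the parametric rate then takes polynomially many bits, though only a vanishing number per coupled row.

Three questions remain. The first is whether the logarithm in the upper bound for $d=4$ can be removed. The second is whether the rate of Theorem 3.4 can be attained when the marginal densities are unknown. The lower bound covers that case, and the subsampled shadow needs no such knowledge, but the protocol of Section 5 uses it. The third is to determine the rate for $B>0$ when the columns have different dimensions.

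## References

1. J. Kim, Y.-H. Kim and C. Park. Extension of coupling via the projection of optimal transport. arXiv:2603.27535, 2026.
2. S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022.
3. R. L. Iman and W. J. Conover. A distribution-free approach to inducing rank correlation among input variables. *Comm. Statist. Simulation Comput.* 11, 1982.
4. R. Schefzik, T. L. Thorarinsdottir and T. Gneiting. Uncertainty quantification in complex simulation models using ensemble copula coupling. *Statist. Sci.* 28, 2013.
5. J. Kim. The stability of Wasserstein shadow projection and its application to transfer learning. arXiv:2604.17711, 2026.
6. H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.
7. E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.* 29, 2002.
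8. J. Jendrej, K. Oleszkiewicz and J. O. Wojtaszczyk. On some extensions of the FKN theorem. *Theory Comput.* 11, 2015.
9. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019. arXiv:1901.09100.
10. A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.* 41, 2012.
11. T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago J. Theoret. Comput. Sci.*, 2012.
12. H. Mai, H. Nguyen, L. Doan, N. Vu, K. Nguyen, N. Duong and T. Do. Field codes for distributed coupling samplers and certified empirical transport. arXiv:2607.27078, 2026.
13. R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.
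14. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
15. J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.* 120, 1965.
16. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
17. M. Émery. On the Azéma martingales. *Séminaire de Probabilités XXIII*, 1989.
18. S. Dereich, M. Scheutzow and R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. Henri Poincaré Probab. Stat.* 49, 2013.
19. N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.

## Appendix A. Auxiliary lemmas

### A.1. Nearly additive outputs

The first lemma is of Friedgut–Kalai–Naor type; compare [7, 8].

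**Lemma A.1.** *Let $x_1,\dots,x_m$ be independent, and let $S=s_0+\sum_jW_j(x_j)$ be vector-valued. Suppose that $\mathbb EW_j=0$, $\mathbb E|W_j|^2=\sigma_j^2$, $\mathbb E|W_j|^4\le\kappa\sigma_j^4$ and $\sum_j\sigma_j^2\ge1/4$. If*
$$\mathbb E\Big|SS^\top-\sum_jA_j(x_j)\Big|\le\delta$$
*for some matrix-valued functions $A_j$, then $\sum_{l\ne j}\sigma_l^2\le C_\kappa\delta^2$ for some $j$.*

*Proof.* Let $x'$ be an independent copy of $x$. For a set $I$ of indices, put $\sigma_I^2=\sum_{j\in I}\sigma_j^2$ and $u=\sum_{j\in I}(W_j(x_j)-W_j(x_j'))$. Define $v$ likewise from $I^c$.

Take the mixed second difference obtained by resampling $I$ and $I^c$. It annihilates $\sum_jA_j$ and turns $SS^\top$ into $uv^\top+vu^\top$, whose norm is at least $|u||v|$. Thus $\mathbb E|u|\,\mathbb E|v|\le4\delta$. Since $\mathbb E|u|^4\le C_\kappa(\mathbb E|u|^2)^2$, Hölder's inequality gives $\mathbb E|u|\ge c\sigma_I$, and similarly for $v$. Hence $\sigma_I\sigma_{I^c}\le C\delta$.

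Let $\sigma^2=\sum_j\sigma_j^2$. If some $\sigma_j^2\ge\sigma^2/3$, take $I=\{j\}$. Otherwise some $I$ has $\sigma_I^2\in[\sigma^2/3,2\sigma^2/3]$. Then $\sigma\le2\sigma^2\le C\delta$, and every $j$ works. ∎

Let $V$ and $\Phi$ be as in Section 4. Let $\mathcal G$ be the finite set of maps $\mathbb T^d\to\mathbb T^d$ each of whose coordinates has the form $z\mapsto\pm z_b+l\pi/3$, with $b\le d$ and $l\in\mathbb Z$.

**Lemma A.2.** *Let $x_1,\dots,x_m\in\mathbb T^d$ be independent, with densities in $[1/2,3/2]$, and let $F\in\mathbb T^d$ be a random variable on the same space. Put $\mathcal A=\{\sum_jv_j(x_j):v_j\in V\}$, and let $\delta$ be the $L^2$ distance from $\Phi(F)$ to $\mathcal A^D$. If $|\mathbb E\Phi(F)|\le1/2$, then*
$$\mathbb E\,\mathrm{dist}(F,G(x_j))^2\le C\delta^2\quad\text{for some }j\le m\text{ and }G\in\mathcal G.$$

*Proof.* We may assume that $\delta$ is small. Write $F^{(a)}$ for the coordinates of $F$, and let $U=(\cos F^{(a)},\sin F^{(a)})_{a\le d}$. The hypothesis gives $\operatorname{Var}(e^{\mathrm iF^{(a)}})\ge7/8$.

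The entries of $U$ and of $UU^\top$ are fixed elements of $V$ evaluated at $F$, so they lie within $C\delta$ of $\mathcal A$. Apply Lemma A.1 to the projection of $U$ onto $\mathcal A^{2d}$. Its fourth-moment condition holds by equivalence of norms on $V$. We obtain one index $j$ and functions $w_a\in V+\mathrm iV$ such that
$$\|e^{\mathrm iF^{(a)}}-w_a(x_j)\|_{L^2}\le C\delta\quad\text{for all }a.\tag{A.1}$$
Each $w_a$ lies in the compact set
$$\mathcal K=\big\{w\in V+\mathrm iV:\ \|w\|_2\le2,\ \|w-\textstyle\int w\|_2\ge1/2\big\},$$
where the norms refer to Lebesgue measure.

Consider the polynomial map between finite-dimensional real spaces
$$\Psi(w)=\big(|w|^2-1,\ \operatorname{Re}w^3\bmod V\big).$$
We claim that $|\Psi(w_a)|\le C\delta$. For the first component this follows from (A.1). For the second, $\operatorname{Re}w_a(x_j)^3$ is within $C\delta$ of $\cos3F^{(a)}$, hence of $\mathcal A$. Conditioning on $x_j$ shows that $\operatorname{Re}w_a^3$ is within $C\delta$ of $V$.

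A trigonometric polynomial of modulus one is an invertible Laurent polynomial, hence a monomial. The zeros of $\Psi$ in $\mathcal K$ are therefore exactly the functions $w_0=e^{\mathrm i(\pm z_b+l\pi/3)}$.

The differential of $\Psi$ is injective at each $w_0$. Indeed, by the first component, a vector in its kernel has the form $\mathrm ivw_0$ with $v$ a real trigonometric polynomial. The second component then gives $v\sin3z_b\in V$. If $v$ were nonconstant, this product would have a frequency with $|k|_1\ge4$. So $v$ is constant, and $v=0$ because $\sin3z_b\notin V$.

By injectivity and compactness, every $w\in\mathcal K$ is within $C|\Psi(w)|$ of a zero. Substituting these zeros into (A.1) proves the lemma. ∎

### A.2. Replacing an inner product

The next lemma plays the role of the anticoncentration estimates on rectangles in [10, 11].

**Lemma A.3.** *Let $\xi,\xi^*,\zeta,\zeta^*$ be bounded random vectors in $\mathbb R^M$, with $(\xi,\xi^*)$ and $(\zeta,\zeta^*)$ independent given $\mathcal F$. Suppose that*
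$$\mathbb E[\xi^*\xi^{*\top}\mid\mathcal F]=\mathbb E[\zeta^*\zeta^{*\top}\mid\mathcal F]=I,\qquad\mathbb E|\xi|^2=\mathbb E|\zeta|^2=\mathbb E(\xi\cdot\zeta)^2=M.$$
*Then $\|\xi\cdot\zeta-\xi^*\cdot\zeta^*\|_{L^2}\le\|\xi-\xi^*\|_{L^2}+\|\zeta-\zeta^*\|_{L^2}$.*

*Proof.* Call the two norms on the right $e_1$ and $e_2$. Put $Q_1=\mathbb E[(\xi-\xi^*)\xi^{*\top}\mid\mathcal F]$, and define $Q_2$ likewise. Bessel's inequality gives $\mathbb E|Q_i|^2\le e_i^2$. Since all four vectors have mean square $M$, we also have $\mathbb E\operatorname{tr}Q_i=-e_i^2/2$. By conditional independence,
$$\mathbb E[(\xi\cdot\zeta)(\xi^*\cdot\zeta^*)]=\mathbb E\langle I+Q_1,I+Q_2\rangle\ge M-\tfrac12(e_1+e_2)^2.$$
Both inner products have second moment $M$, and the claim follows. ∎

### A.3. The dyadic shadow

Dyadic matching and its cost are classical [18, 19]. We also need its stability under a change of one point.

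**Lemma A.4.** *There is a rule assigning to $x_1,\dots,x_m,y_1,\dots,y_n\in\mathbb T^d$ probability measures $\kappa_1,\dots,\kappa_m$ with $\frac1m\sum_j\kappa_j=\frac1n\sum_l\delta_{y_l}$. It is equivariant under permutations of the $x_j$ and has the following properties.*

*(a) For Lipschitz $g$, moving one $x_l$ changes $(\kappa_j(g))_j$ by at most $C\operatorname{Lip}(g)$ in $\ell^1$. Moving one $y_l$ changes it by at most $C\operatorname{Lip}(g)\,m/n$.*

*(b) If all points are independent and uniform, then $\mathbb E[\kappa_j\mid x_j]=\delta_{x_j}*\varrho$, where $\varrho$ is symmetric and $\int\mathrm{dist}(0,z)^2\,d\varrho\le C\tau_m$.*

*Proof.* Give each $x_j$ mass $1/m$ and each $y_l$ mass $1/n$. Take the dyadic partitions of levels $0,\dots,L=\lceil d^{-1}\log_2m\rceil$, translated by a common vector. Process the levels from finest to coarsest.

In each cell, let $\sigma,\sigma'$ be the vectors of unmatched $x$- and $y$-masses, with totals $t,t'$. Match them by $\sigma\otimes\sigma'/\max(t,t')$. This leaves $\sigma(1-t'/t)_+$ and $\sigma'(1-t/t')_+$, with the obvious conventions when a total is zero. After level $0$ nothing remains. Let $\gamma^\ell$ be the matrix of masses matched at level $\ell$, and define
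$$\kappa_j(g)=g(x_j)+m\sum_{\ell=0}^L\sum_{l=1}^n\gamma^\ell_{jl}\big(g(y_l)-g(x_j)\big).\tag{A.2}$$
Finally, average $\kappa_j$ over all translations of the partitions.

(a) The procedure also makes sense for unequal total masses. If $\sigma$ increases and $\sigma'$ decreases coordinatewise, so do their respective remainders. Also, matching preserves $t-t'$. By induction, inserting an $x$-point changes the unmatched masses at every level by exactly $1/m$ in $\ell^1$.

The matching formula is $2$-Lipschitz in $\ell^1$ in each argument, so each $\gamma^\ell$ changes by at most $2/m$. Points matched at level $\ell$ are within $C2^{-\ell}$ of each other. A move is a deletion followed by an insertion, so summing over $\ell$ in (A.2) proves the first claim. The second follows in the same way, with mass $1/n$.

(b) The averaged rule commutes with translations and with $z\mapsto-z$. This gives the form of the mean and the symmetry of $\varrho$. The mass matched at level $\ell<L$ is at most the total discrepancy of the two empirical measures over the cells of level $\ell+1$. That discrepancy has mean at most $2(2^{d(\ell+1)}/m)^{1/2}$. Hence
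$$\int\mathrm{dist}(0,z)^2\,d\varrho\le C4^{-L}+Cm^{-1/2}\sum_{\ell<L}2^{\ell(d/2-2)}\le C\tau_m.\qquad∎$$

**Lemma A.5.** *Let the rows be i.i.d. with a density $q$ that has uniform marginals and values in $[1/(2\Lambda),2\Lambda]$. Let $\hat\pi$ be (2.1) with the kernels of Lemma A.4, and let $P$ be convolution with $\varrho^{\otimes K}$. Then $\mathbb E\|\hat\pi-Pq\|_{-s}^2\le C/m$.*

*Proof.* Fix $k$ and put $g_{ij}=\kappa^i_j(\chi_{k_i})$. Then $|g_{ij}|\le1$ and $\hat\pi(\chi_k)=\frac1m\sum_j\prod_ig_{ij}$. By Lemma A.4(a) and the Efron–Stein inequality, its variance is at most $C|k|^2/m$.

To compute the mean of the $j$th product, change the laws of the rows $l\ne j$ from $q$ to uniform, in increasing order of $l$. At the end, the $g_{ij}$ are independent given $\boldsymbol Z_j$. By Lemma A.4(b), their product then has mean $(Pq)(\chi_k)$.

Consider the step at row $l$. Write $g_{ij}=g^0_{ij}+\Delta_{ij}$, where $g^0_{ij}$ is computed with $Z_{il}$ replaced by $0$, and expand the product. Terms with at most one factor $\Delta$ integrate to zero against $(q-1)(\boldsymbol Z_l)$, because $q$ has uniform marginals. So this step changes the mean by at most
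$$C\sum_{i<i'}\mathbb E_l|\Delta_{ij}||\Delta_{i'j}|.$$
Here, under $\mathbb E_l$, rows $1,\dots,l$ are uniform and the others have density $q$. If $j<l$, changing the law of row $j$ in this bound costs only a factor $2\Lambda$.

For $j,j'\ne l$, exchange $Z_{i'j}$ and $Z_{i'j'}$. This changes the density of the sample by a factor at most $(2\Lambda)^4$. It leaves $\Delta_{ij}$ fixed and turns $\Delta_{i'j}$ into $\Delta_{i'j'}$. Averaging over $j'$ and using Lemma A.4(a),
$$\sum_{j\ne l}\mathbb E_l|\Delta_{ij}||\Delta_{i'j}|\le\frac Cm\,\mathbb E_l\Big[\sum_j|\Delta_{ij}|\sum_{j'}|\Delta_{i'j'}|\Big]\le\frac{C|k|^2}m.$$
Summing over $l$ and dividing by $m$ gives $|\mathbb E\hat\pi(\chi_k)-(Pq)(\chi_k)|\le C|k|^2/m$.

The mean squared error at frequency $k$ is therefore at most $C\langle k\rangle^4/m$. Since $2s-4>Kd$, summing with the weights $\langle k\rangle^{-2s}$ completes the proof. ∎
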